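# THE BEST PERFORMANCE GUARANTEE FOR MINIMIZING A NONDECREASING SUPERMODULAR SET FUNCTION OF STEEPNESS AT MOST 2/3 BY FEASIBLE QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a nonnegative nondecreasing supermodular function of steepness at most $\theta<1$ over the $p$-subsets of an $n$-set, by algorithms which, like swap local search, evaluate only $p$-subsets. For large $\min\{p,n-p\}$, improving the guarantee
$$1+\frac{\theta}{1-\theta}\max\Big\{1-\frac pn,\ \frac12\Big\}$$
by a constant is shown to require exponentially many evaluations in $\min\{p,n-p\}$. A randomized polynomial algorithm attains this guarantee in expectation, up to any fixed $\varepsilon>0$. It does so for all $p/n$ when $\theta\le2/3$, and for every $\theta<1$ when $p/n$ is close enough to $0$ or $1$.

**AMS Subject Classification:** 90C27, 68W25, 68Q17

**Key Words:** supermodular set function, steepness, local search, performance guarantee, query lower bound

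## 1. Introduction and Basic Concepts

Let $I=\{1,\dots,n\}$, and let $f$ be a nonnegative function on the subsets of $I$. Put $d_i(X)=f(X\cup\{i\})-f(X\setminus\{i\})$ and $w_i=d_i(\emptyset)$. We assume that $f$ is nondecreasing and supermodular, that is, each marginal $d_i(X)$ is nonnegative and nondecreasing in $X$. For $1\le p<n$ the problem is
$$\min\{f(X): X\subseteq I,\ |X|=p\}. \tag{1}$$
Sets of size $p$ are called *feasible*. Fix $0<\theta<1$ and write
$$K=\frac1{1-\theta},\qquad t=\frac{\theta}{1-\theta},\qquad c=\frac pn .$$
The function $f$ has *steepness* at most $\theta$ if
$$w_i\le d_i(X)\le Kw_i\quad\text{for all } i \text{ and } X. \tag{2}$$
We denote the class of these functions by $\mathcal F_\theta$.

Zhe, Zhang, Wang and He [10] proved that swap local search solves (1) with a guarantee arbitrarily close to $1+\theta/(1-\theta)^2$. Their method is a *feasible-query algorithm*: it is given $n$, $p$ and $\theta$, and it evaluates $f$ only on feasible sets. So are multi-swap search, tabu search and annealing on feasible sets. We ask how far any algorithm of this kind can improve their guarantee.

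Our answer is given by the quantity
$$\Gamma(\theta,c)=1+t\max\{1-c,\ 1/2\}.$$
For every $\theta$, and for large $\min\{p,n-p\}$, a feasible-query algorithm with guarantee $\Gamma-\varepsilon$ needs exponentially many queries in $\min\{p,n-p\}$. Conversely, a randomized polynomial feasible-query algorithm has expected guarantee $\Gamma+\varepsilon$ whenever
$$\theta\le\frac{\max\{1,2c\}}{1+c}. \tag{3}$$
Condition (3) holds for all $c$ if $\theta\le 2/3$. For example, at $\theta=1/2$ the bound of [10] is $3$, while the best possible guarantee is $2-p/n$ for $p\le n/2$ and $3/2$ for $p\ge n/2$. When (3) fails, our two bounds do not meet.

Steepness was used by Il'ev [3] in the analysis of greedy descent. Sviridenko, Vondrák and Ward [8] treated nonincreasing supermodular functions, which become ours on taking complements. With unrestricted queries they obtained $1+t$ by a simple algorithm, and showed that $1+t/e$ is the best guarantee. Their algorithms evaluate infeasible sets, and our lower bound shows that this is necessary for reaching $1+t/e$ at every density $c$.

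The closest work is that of Pedramfar and Aggarwal [7], who study maximization when only the bases of a matroid may be queried. For monotone submodular functions of bounded curvature, they prove that swap local search is optimal in the worst case over matroids. The limit $c\to0$ of our lower bound is the analogue of their bound for minimization. What we add is the exact dependence on the density, with its transition at $p=n/2$. This needs a second hard family and a new algorithm. The method of hiding a random optimal set comes from [5], [9]. The method of reducing approximation to online linear optimization is developed in [6].

Section 2 contains the lemmas, Section 3 the algorithm, and Section 4 the lower bound.

For a vector $x$ we write $|x|$ for its $\ell_1$-norm, $x_+$ for its positive part, and $x_B$ for the vector that equals $x$ on $B$ and is zero elsewhere. The indicator vector of $B$ is $\mathbf 1_B$. Inequalities and minima of vectors are taken coordinatewise.

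## 2. Some Properties of Functions of Bounded Steepness

In Sections 2 and 3 we assume $f(\emptyset)=0$. Nothing is lost, since $f(X)-f(\emptyset)(1-|X|/p)$ belongs to $\mathcal F_\theta$ and equals $f$ on feasible sets.

For $x\in[0,1]^n$, let $R(x)$ contain each $i$ independently with probability $x_i$, and let $F(x)=\mathbb Ef(R(x))$. Then $\partial_iF(x)=\mathbb E\,d_i(R(x))$ lies in $[w_i,Kw_i]$ and is nondecreasing in $x$. Hence
$$\nabla F(x)\cdot(x'-x)\le F(x')-F(x)\le\nabla F(x')\cdot(x'-x)\qquad(x\le x'). \tag{4}$$

Call a number $\gamma$ *admissible* if
$$0\le\gamma\le\min\{c,1/2\}\quad\text{and}\quad\gamma(1+t\zeta)\le1,\quad\text{where }\zeta=\gamma(1-c)/c. \tag{5}$$
Fix an admissible $\gamma$ and put $\Lambda=1-\gamma$. Note that $\zeta\le\Lambda$. We aim at the guarantee $1+\Lambda t$.

The algorithm combines two effects. If the optimal set is dense among the plausible candidates, then a well spread random solution overlaps it. If it is sparse among them, then many other elements are clearly worth taking. These can be released temporarily, which lets a feasible query test more candidates than a solution would contain. The first lemma balances the two effects. In it, $x$ describes the solution and $q$ the released elements.

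**Lemma 1.** *Given $y\in[0,1]^n$ with $|y|=p$, one can compute $x,q\in[0,1]^n$ and $z\in[0,\gamma]$ such that:*

*(a) $|x|=p$, $\ x_i=1$ whenever $q_i>0$, and $z(n-p)\le\Lambda|q|$;*

*(b) $(1-y_i)\alpha_i\le y_i\beta_i$ for all $i$, where*
$$\alpha_i=x_i+\Lambda tq_i,\qquad \beta_i=(1-x_i)(1-\theta+\theta z)+\Lambda\theta(1-q_i);$$

*(c) $x\le2y$.*

**Proof.** Part (c) follows from (b), because $\alpha_i\ge x_i$ and $\beta_i\le2-x_i$.

Let $H=\{i:y_i>1/(1+\Lambda\theta)\}$. If $|H|\ge p$, take $q=0$ and $z=0$, and let $x$ be the indicator of $p$ elements of $H$. Then (a) and (b) hold.

Suppose $|H|<p$. For $i\in H$, put $x_i=1$ and choose $q_i\in(0,1]$ so that (b) is an equality. This choice does not involve $z$. Put $q_i=0$ outside $H$, and define
$$z=\min\Big\{\gamma,\frac{\Lambda|q|}{n-p}\Big\},\qquad \rho=\frac{\gamma-z}{1-z}\in[0,\gamma],\qquad h(s)=1+\theta\big(s-\gamma+z(1-s)\big).$$
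The function $h$ is affine, positive and increasing on $[0,1]$, with $h(\rho)=1$ and $h(1)=1+\Lambda\theta$.

For $i\notin H$, condition (b) reads $x_i/h(x_i)\le y_i$. On $[0,1]$ the function $s/h(s)$ increases from $0$ to $1/(1+\Lambda\theta)$, so we can choose $x_i$ to give equality. Then $y_i-\rho$ and $h(x_i)-1$ both have the sign of $x_i-\rho$. Therefore
$$x_i-y_i=y_i\big(h(x_i)-1\big)\ge\rho\big(h(x_i)-1\big). \tag{6}$$

For $i\in H$ put $r=\Lambda q_i$. We claim that
$$1-y_i=\frac{\theta(\Lambda-r)}{1+tr+\theta(\Lambda-r)}\ge\rho\theta(\zeta-r).$$
This is clear if $r\ge\zeta$. If $r<\zeta$, replacing $\Lambda$ by $\zeta$ does not increase the fraction. The new denominator is at most $1+t\zeta$, and $1/(1+t\zeta)\ge\gamma\ge\rho$ by (5). This proves the claim. Since $\zeta=\Lambda-(1-\gamma/c)$, it can be written as
$$x_i-y_i\ge\rho\big(h(x_i)-1\big)-\rho\theta(1-\gamma/c+\Lambda q_i). \tag{7}$$

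We add (6) and (7) over all $i$ and use $|H|(1-\gamma/c)\le p-\gamma n$. This gives
$$|x|-p\ge\rho\theta\big[(1-z)(|x|-p)+z(n-p)-\Lambda|q|\big]=\rho\theta(1-z)(|x|-p).$$
The equality holds because either $\rho=0$ or $z(n-p)=\Lambda|q|$. Hence $|x|\ge p$. As $|H|<p$, we can now decrease coordinates outside $H$ until $|x|=p$, and this preserves (b). $\square$

Given $y,x,q,z$ as in Lemma 1, put $\kappa=z/\Lambda\le1$. For vectors $D$ and $G$, define the vector $v=v(D,G)$ by
$$v_i=\frac{(\gamma x_i+\Lambda Kq_i)D_i+\Lambda(x_i-q_i)G_i}{y_i}, \tag{8}$$
with $v_i=0$ if $y_i=0$. In that case the numerator also vanishes. The coefficients of $D_i$ and $G_i$ in (8) are nonnegative, and by (c) their sum is at most $2K$.

**Lemma 2.** *Let $B\subseteq I$, $\Delta=\kappa(\mathbf 1-x)_B$ and $u=x-q+\Delta$. Suppose that $w\le D\le Kw$, $\ w\le G\le Kw$, and that for some $\eta\ge0$*
$$\begin{aligned}
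F(x)-F(x_B)&\le D\cdot(x-x_B)+\eta,\\
F(x+\Delta)-F(x)&\ge D\cdot\Delta-\eta,\\
F(u)-F(u_B)&\le G\cdot(u-u_B)+\eta.
\end{aligned} \tag{9}$$
*Then*
$$F(x)\le(1+\Lambda t)f(B)+v(D,G)\cdot(y-\mathbf 1_B)+2\eta .$$

**Proof.** For $0\le s\le\mathbf 1_B$ we have $F(s)\le f(B)-w\cdot(\mathbf 1_B-s)$. So the first line of (9) gives
$$F(x)-f(B)\le\sum_{i\notin B}x_iD_i-\sum_{i\in B}(1-x_i)w_i+\eta. \tag{10}$$
Next, $F(x+\Delta)\le F(u)+Kw\cdot q$, and $1-u_i=(1-\kappa)(1-x_i)+q_i$ for $i\in B$. So the other two lines give
$$\begin{aligned}
F(x)-f(B)\le{}&\sum_{i\notin B}\big[(x_i-q_i)G_i+Kq_iw_i\big]\\
&-\sum_{i\in B}\big[(1-x_i)(\kappa D_i+(1-\kappa)w_i)-tq_iw_i\big]+2\eta.
\end{aligned} \tag{11}$$
We add (10) and (11) with weights $\gamma$ and $\Lambda$. Using $w\le D$ and $\sum_{i\in B}w_i\le f(B)$, we get
$$F(x)-(1+\Lambda t)f(B)\le\sum_{i\notin B}y_iv_i-\sum_{i\in B}b_i+2\eta,$$
where
$$b_i=(1-x_i)\big(zD_i+(1-z)w_i\big)+\Lambda t(1-q_i)w_i\ge0 .$$

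It remains to show $(1-y_i)v_i\le b_i$. This is clear if $y_i=0$. Otherwise, by Lemma 1(b), it suffices to find $\sigma\ge0$ with $y_iv_i\le\alpha_i\sigma$ and $\beta_i\sigma\le b_i$.

If $x_i=1$, take $\sigma=Kw_i$. Then $y_iv_i\le(1+\Lambda tq_i)\sigma$ and $b_i=\beta_i\sigma$.

If $x_i<1$, then $q_i=0$, and we take $\sigma=\gamma D_i+\Lambda Kw_i$. Then $y_iv_i\le x_i\sigma$, and expanding gives
$$b_i-\beta_i\sigma=\big(\gamma\beta_i-(1-x_i)z\big)(Kw_i-D_i).$$
Since $\beta_i\ge(1-x_i)(1-\theta(\gamma-z))$, the first factor is at least $(1-x_i)(\gamma-z)(1-\gamma\theta)\ge0$. The second factor is also nonnegative. $\square$

We now show how feasible queries supply $D$ and $G$. A *frame* is a chain $S^-\subset S\subset S^+$ of sets of sizes $p-1$, $p$, $p+1$. Its *marginal vector* $g$ is defined by
$$g_i=f(S^+)-f(S^+\setminus\{i\})\quad(i\in S),\qquad g_i=f(S^-\cup\{i\})-f(S^-)\quad(i\notin S).$$
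Thus $d_i(S^-)\le g_i\le d_i(S^+)$. The only infeasible sets in these formulas are $S^+$ and $S^-$. Hence $n$ feasible queries determine $g$ up to one additive constant on $S$ and another on $I\setminus S$.

From now until the end of Section 3, $B$ is an optimal solution of (1). Call a triple $(A,J,W)$ with $|A|=p$ and $A\subseteq J\subseteq I$ *good* if
$$B\subseteq J,\qquad Kw_i\le W\ \ (i\in J),\qquad |B\setminus A|\,W\le2K^4f(B). \tag{12}$$

**Lemma 3.** *For fixed $\theta$, a list of triples containing a good one can be built in polynomial time by feasible queries.*

**Proof.** Let $g$ be the marginal vector of any frame, so that $w\le g\le Kw$. Let $A$ consist of the $p$ elements with the smallest $g_i$, with ties broken by index. Put $\tau=\max_{i\in A}g_i$ and $J=\{i:g_i\le K^2\tau\}$. The order of the $g_i$ is known within $S$ and within $I\setminus S$. Each of $A$ and $J$ is a union of initial segments of these two orders, so there are $O(n^4)$ candidates for the pair.

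Let $i\in B\setminus A$ and choose $j\in A\setminus B$. Exchanging $i$ for $j$ does not improve $B$, so $w_i\le Kw_j\le K\tau$. Thus $B\subseteq J$. Also $w_i\ge g_i/K\ge\tau/K$, which gives $f(B)\ge|B\setminus A|\tau/K$. Therefore (12) holds for every $W\in[K^3\tau,2K^3\tau]$.

Finally, $\tau/K\le f(A)\le pK\tau$. So this interval contains one of the numbers $2^{-j}K^4f(A)$ with $0\le j\le\log_2(pK^2)$. $\square$

Fix $\delta\in(0,1)$. For a triple $(A,J,W)$ and an integer $m$ with $\delta^{-3}\le m\le\min\{p,|J|-p\}$, put
$$P=\Big\{y\in[0,1]^n:\ y_i=0\ (i\notin J),\ \ \sum_{i\in A}(1-y_i)=\sum_{i\notin A}y_i=m\Big\}.$$
Below, $C$ denotes constants depending only on $\theta$.

**Lemma 4.** *Let $y\in P$, and let $x,q,z$ be given by Lemma 1. Without knowing $B$, one can sample two frames with the following property. Let $D$ and $G$ be their expected marginal vectors, and let $S$ be the middle set of the first frame. If the triple is good and $m=|B\setminus A|$, then (9) holds with $\eta=C\delta f(B)$, and*
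$$\mathbb Ef(S)\le F(x)+C\delta f(B).$$

**Proof.** Since $x\le2y$ and $|x|=p$, the vector $x$ is supported on $J$ and $|x-\mathbf 1_A|\le4m$. Choose $x^-\le x\le x^+$ in $[0,1]^n$, supported on $J$, with $|x^\pm|=p\pm\delta m$. Choose $0\le\bar x\le x-q$ with $|\bar x|=(p-|q|-\delta m)_+$, and put
$$u^-=\bar x+(1-\delta)\kappa(\mathbf 1-x),\qquad M=\max\{m,|q|\}\le p.$$
By Lemma 1(a), $\kappa|\mathbf 1-x|\le|q|$. It follows that $|u^-|\le p-\delta M$ and $|u^--\mathbf 1_A|\le7M$.

Sample $R(x^-)$, $R(x^+)$ and $R(u^-)$, coupled so that $R(x^-)\subseteq R(x^+)$. For any $s\in[0,1]^n$, the variance of $|R(s)|$ is at most $|s-\mathbf 1_A|$. By Chebyshev's inequality, each of the events
$$|R(x^-)|\ge p,\qquad|R(x^+)|\le p,\qquad|R(u^-)|\ge p$$
has probability at most $7/(\delta^2m)\le7\delta$. If none occurs, take a first frame lying between $R(x^-)$ and $R(x^+)$, and a second frame whose smallest set contains $R(u^-)$. Otherwise take two frames with middle set $A$.

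Now let the triple be good and $m=|B\setminus A|$. All marginals of elements of $J$ lie in $[0,W]$. So for $i\in J$,
$$\partial_iF(x^-)-21\delta W\le D_i\le\partial_iF(x^+)+21\delta W,\qquad G_i\ge\partial_iF(u^-)-21\delta W. \tag{13}$$
Moreover $\mathbb Ef(S)\le F(x^+)+21\delta f(A)$, where $F(x^+)\le F(x)+\delta mW$ and $f(A)\le f(B)+mW$. With (12), this proves the bound on $\mathbb Ef(S)$.

To verify (9), let $s,s^-\in[0,1]^n$ with $s$ supported on $J$, and let $0\le a\le s$. Put $s'=\min\{s,s^-\}$. Then $F(s)\le F(s')+W|(s-s^-)_+|$ and $F(s-a)\ge F((s'-a)_+)$. By (4),
$$F(s)-F(s-a)\le\nabla F(s^-)\cdot a+W|(s-s^-)_+|. \tag{14}$$
The vectors $x-x_B$, $\Delta$ and $u-u_B$ are nonnegative and supported on $J$. Each has norm at most $|x-\mathbf 1_B|\le6m$. Also
$$|x-x^-|=\delta m,\qquad |(u-u^-)_+|\le\delta m+\delta|\Delta|\le7\delta m .$$
We apply (14) with $(s,s^-,a)=(x,x^-,x-x_B)$ and with $(u,u^-,u-u_B)$. By (12) and (13), this gives the first and third lines of (9).

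For the second line, put $s=\min\{x^++\Delta,\mathbf 1\}$. Then $x+\Delta\le s\le x^++\Delta$, so (4) gives
$$F(x+\Delta)-F(x)\ge F(s)-F(x^+)-\delta mW\ge\nabla F(x^+)\cdot\Delta-2\delta mW.$$
Again (12) and (13) finish the proof. $\square$

## 3. The Algorithm and its Performance Guarantee

We use the following result on entropic mirror descent ([4]; see also [1], Theorem 3). Let $\Pi=\{\xi\in[0,1]^d:|\xi|=m\}$, and let $T$ and $V$ be given. There is an efficient deterministic rule that chooses $\xi^j\in\Pi$ from $\ell^1,\dots,\ell^{j-1}$ such that, for all $\ell^1,\dots,\ell^T\in[0,V]^d$ and all $\xi\in\Pi$,
$$\sum_{j=1}^T\ell^j\cdot(\xi^j-\xi)\le mV\sqrt{2T\ln d}.$$

Take $V=2KW$. Given vectors $\hat v^j\in[0,V]^n$, we apply this rule to $(y_i)_{i\in J\setminus A}$ with losses $\hat v^j_i$, and to $(1-y_i)_{i\in A}$ with losses $V-\hat v^j_i$. We obtain a *learner* that chooses points $y^j\in P$. For $T=\lceil\delta^{-2}\ln n\rceil$ it satisfies
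$$\frac1T\sum_{j=1}^T\hat v^j\cdot(y^j-y)\le6K\delta mW\qquad(y\in P). \tag{15}$$

The algorithm is as follows.

**Step i.** Build the list of Lemma 3. If a listed set $A$ has $f(A)=0$, return it. Otherwise, for each listed $A$, query all feasible $X$ with $|X\setminus A|<\delta^{-3}$.

**Step ii.** For each listed triple and each integer $m$ with $\delta^{-3}\le m\le\min\{p,|J|-p\}$, start the learner and perform $T$ rounds of Steps iii and iv.

**Step iii.** Take the current point $y$ of the learner, compute $x,q,z$, and sample the two frames of Lemma 4. For each frame, query its middle set and the $n$ feasible sets that occur in its marginal vector.

**Step iv.** For each frame, with middle set $S$, pick one element from each nonempty set among $J\cap S$ and $J\setminus S$. Branch over all ways to guess the marginals of these at most four elements as multiples of $\delta W$ in $[0,W]$. Each guess determines estimates of both marginal vectors on $J$. Truncate these estimates to $[0,W]$, substitute them for $D$ and $G$ in (8), and give the resulting vector $\hat v$ to the learner. Each branch continues with fresh random choices.

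**Step v.** Return the best set queried in any step.

We count queries and operations on real numbers at unit cost.

**Theorem 1.** *Fix $0<\theta<1$ and $\varepsilon>0$. There is $\delta=\delta(\theta,\varepsilon)$ such that, for all $1\le p<n$, every admissible $\gamma$ and every $f\in\mathcal F_\theta$, the algorithm makes only feasible queries, runs in time polynomial in $n$, and returns a set $\bar X$ with*
$$\mathbb Ef(\bar X)\le\big(1+(1-\gamma)t+\varepsilon\big)\min_{|X|=p}f(X).$$
*The degree of the polynomial depends on $\theta$ and $\varepsilon$.*

**Proof.** All queries are feasible by construction. Step i takes time $n^{O(\delta^{-3})}$. Each run in Step ii has at most $(1+1/\delta)^{4T}$ branches, which is polynomial in $n$ because $T=O(\log n)$.

Take a good triple and put $m=|B\setminus A|$. If $f(A)=0$ or $m<\delta^{-3}$, Step i finds an optimal set. Otherwise Step ii tries this triple with this $m$, and $\mathbf 1_B\in P$.

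Follow the branch in which every guess is the true marginal rounded down. In it, all estimates have error at most $\delta W$ on $J$. Condition on the history before round $j$, and let $D$, $G$ and $S^j$ be as in Lemma 4 for this round. Formula (8) is linear, so the conditional mean of $\hat v^j$ differs from $v(D,G)$ by at most $2K\delta W$ in each coordinate. Also $|y^j-\mathbf 1_B|\le4m$. Lemmas 2 and 4, together with (12), therefore give
$$\mathbb Ef(S^j)\le(1+\Lambda t+C\delta)f(B)+\mathbb E\big[\hat v^j\cdot(y^j-\mathbf 1_B)\big].$$
We average over $j$ and apply (15) and (12). Since $f(\bar X)\le f(S^j)$ for all $j$, we obtain $\mathbb Ef(\bar X)\le(1+\Lambda t+C\delta)f(B)$. It remains to take $\delta\le\varepsilon/C$. $\square$

## 4. Hard Functions and the Lower Bound

**Lemma 5.** *Let $f_B\in\mathcal F_\theta$ depend on a random set $B$, and suppose its optimal value is always at most $V_0$. Let $\bar f\ge V_1>0$ be a fixed function on feasible sets such that $\Pr[f_B(X)\ne\bar f(X)]\le\pi$ for each feasible $X$. Then every feasible-query algorithm with at most $Q$ queries has, on some $f_B$, expected ratio at least $(1-(Q+1)\pi)V_1/V_0$.*

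**Proof.** Fix the random bits of the algorithm and answer its queries by $\bar f$. With probability at least $1-(Q+1)\pi$, the function $f_B$ agrees with $\bar f$ on all these queries and on the output. In that event the run on $f_B$ is the same, and its output has value at least $V_1$. Now average over the bits and choose the worst $B$. $\square$

Both hard families have the form
$$f_B(X)=m\,\varphi(a,b),\qquad a=\frac{|X\cap B|}m,\qquad b=\frac{|X\cap(N\setminus B)|}m, \tag{16}$$
where $N\subseteq I$ is fixed, $B$ is a uniformly random $m$-subset of $N$, and $\varphi(0,0)=0$. The marginals of elements of $N$ are averages of the right partial derivatives $\varphi_a$ and $\varphi_b$, and all other marginals vanish. So $f_B\in\mathcal F_\theta$ provided that each of $\varphi_a,\varphi_b$ is positive, is nondecreasing in both variables, and varies by a factor of at most $K$.

**Theorem 2.** *For every $0<\theta<1$ and $\varepsilon>0$ there are $\mu>0$ and $k_0$ with the following property. Let $k=\min\{p,n-p\}\ge k_0$. For every randomized feasible-query algorithm making at most $e^{\mu k}$ queries, there is $f\in\mathcal F_\theta$ with positive optimal value on which the output $\bar X$ satisfies*
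$$\mathbb Ef(\bar X)\ge\big(\Gamma(\theta,p/n)-\varepsilon\big)\min_{|X|=p}f(X).$$

**Proof.** Let $0<\delta<1/4$ be small in terms of $\theta$ and $\varepsilon$.

*Case $c\le1/2$.* In (16) take $N=I$ and $m=p$. Put $a_0=(c-\delta)_+$, $\ l=1-a_0\ge1/2$ and $s=(a-a_0)_+\in[0,l]$. Define
$$\chi(s,b)=\begin{cases}sb/l,&b\le l,\\ s+b-l,&b\ge l,\end{cases}\qquad \psi(s)=\frac2l\int_0^s\min\{r,2\delta\}\,dr,$$
$$\varphi(a,b)=(1-\theta+8\delta)a+(1+8\delta)b+\theta\big(\chi(s,b)+\psi(s)\big).$$
We have $\chi_s=\min\{b,l\}/l$. The derivative $\chi_b$ equals $s/l$ for $b<l$ and $1$ for $b\ge l$. The derivative $\psi'$ is nondecreasing and lies in $[0,8\delta]$. Hence $\varphi_a$ and $\varphi_b$ are nondecreasing in both variables, and
$$1-\theta+8\delta\le\varphi_a\le1+8\delta(1+\theta),\qquad 1+8\delta\le\varphi_b\le1+8\delta+\theta .$$
In each interval the upper end is at most $K$ times the lower end. So $f_B\in\mathcal F_\theta$.

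A feasible set has $a+b=1$. If also $|a-c|\le\delta$, then $s=a-a_0\le2\delta$ and $b=l-s$. Therefore
$$\chi(s,b)+\psi(s)=\frac{s(l-s)}l+\frac{s^2}l=s,\qquad\varphi(a,b)=1-\theta a_0+8\delta.$$
Let $\bar f$ be the constant $p(1-\theta a_0+8\delta)$, which is at least $p(1-\theta c)$. For a fixed feasible set, $a$ has mean $c$. By Hoeffding's inequality for sampling without replacement [2], we may take $\pi=2e^{-2\delta^2p}$ in Lemma 5.

Since $\psi(l)\le4\delta$, we have $f_B(B)\le p(1-\theta+12\delta)$. So we may take
$$\frac{V_1}{V_0}=\frac{1-\theta c}{1-\theta+12\delta}.$$
As $\delta\to0$, this tends to $1+t(1-c)$ uniformly in $c$.

*Case $c>1/2$.* Put $L=2+\ln(1/\delta)$ and $m=\lfloor\delta k/(2L)\rfloor$. Let $N$ be any set of $n-p+m$ elements. The other $p-m$ elements cost nothing, and every feasible set has $a+b\ge1$. Define
$$r_1(a)=\begin{cases}e^{-a},&0\le a\le\delta,\\ e^{-\delta}(1+\delta-a),&\delta\le a\le1,\end{cases}\qquad
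r_2(b)=\begin{cases}1-\dfrac b{2-\delta},&0\le b\le1-\delta,\\[2mm] \dfrac{e^{1-\delta-b}}{2-\delta},&b\ge1-\delta,\end{cases}$$
$$\varphi(a,b)=a+b-\theta+\theta\max\{r_1(a)r_2(b),\delta\}.$$
Both $r_1$ and $r_2$ are positive, decreasing and convex, equal $1$ at zero, and have slopes in $[-1,0]$. Where $r_1r_2>\delta$, we have $\varphi_a=1+\theta r_1'r_2$ and $\varphi_b=1+\theta r_1r_2'$. On the remaining region, which is closed upwards, both derivatives equal $1$. So they are nondecreasing in both variables and lie in $[1-\theta,1]$. Thus $f_B\in\mathcal F_\theta$.

For feasible $X$, the number $s=a+b=|X\cap N|/m\ge1$ does not depend on $B$. Put
$$\bar f(X)=m\Big(s-\theta+\theta\max\Big\{\frac{e^{1-\delta-s}}{2-\delta},\delta\Big\}\Big).$$
If $s\ge L$, then $b\ge L-1$. Both maxima then equal $\delta$, so $f_B(X)=\bar f(X)$. If $a\le\delta$, then $b\ge1-\delta$. Both $r_1$ and $r_2$ are then in their exponential parts, and again $f_B(X)=\bar f(X)$.

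For $s<L$, the mean of $a$ is $sm/|N|\le\delta/2$. Hoeffding's inequality gives $\Pr[a>\delta]\le e^{-\delta^2m/2}$, and we take this bound as $\pi$.

The function $\bar f$ increases with $s$, so $\bar f\ge m(1-\theta+\theta(1-\delta)/2)$. The feasible set $B\cup(I\setminus N)$ has value $m(1-\theta+\theta\delta)$. So we may take
$$\frac{V_1}{V_0}=\frac{1-\theta+\theta(1-\delta)/2}{1-\theta+\theta\delta},$$
which tends to $1+t/2$ as $\delta\to0$.

In both cases all feasible values are positive, and for fixed $\delta$ the bound $\pi$ is exponentially small in $k$. Lemma 5 now gives the theorem for small $\mu$ and large $k_0$. $\square$

The exact steepness of $f_B$ does not depend on $B$. So Theorem 2 remains true if this number is revealed to the algorithm, as it is in [10].

**Theorem 3.** *Fix $0<\theta<1$ and $\varepsilon>0$, and suppose that one of the following holds:*
$$\theta\le\frac23,\qquad\frac pn\le\frac{1-\theta}\theta,\qquad\frac pn\ge\frac\theta{2-\theta}.$$
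*Then a randomized polynomial feasible-query algorithm has expected guarantee $\Gamma(\theta,p/n)+\varepsilon$ on $\mathcal F_\theta$. For large $\min\{p,n-p\}$, the expected guarantee $\Gamma(\theta,p/n)-\varepsilon$ requires $\exp(\Omega(\min\{p,n-p\}))$ feasible queries.*

**Proof.** Each of the three hypotheses implies (3). Take $\gamma=\min\{c,1/2\}$. For $c\le1/2$, condition (5) is equivalent to $ct\le1$, that is, to $\theta\le1/(1+c)$. For $c\ge1/2$, it is equivalent to $t(1-c)\le2c$, that is, to $\theta\le2c/(1+c)$. So $\gamma$ is admissible, and $1+(1-\gamma)t=\Gamma(\theta,c)$. The two claims follow from Theorems 1 and 2. $\square$

There remains the range $\theta>2/3$, $\ (1-\theta)/\theta<c<\theta/(2-\theta)$. In it $\gamma=1/t$ is admissible, so Theorem 1 gives the guarantee $t+\varepsilon$, and Theorem 2 still applies. We do not know whether $\Gamma(\theta,c)$ can be attained in this range.

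## References

[1] J.-Y. Audibert, S. Bubeck, G. Lugosi, Regret in online combinatorial optimization, *Math. Oper. Res.*, **39** (2014), 31-45; arXiv:1204.4710.

[2] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58** (1963), 13-30.

[3] V.P. Il'ev, An approximation guarantee of the greedy descent algorithm for minimizing a supermodular set function, *Discrete Appl. Math.*, **114** (2001), 131-146.

[4] W.M. Koolen, M.K. Warmuth, J. Kivinen, Hedging structured concepts, *Proc. COLT* (2010).

[5] G.L. Nemhauser, L.A. Wolsey, Best algorithms for approximating the maximum of a submodular set function, *Math. Oper. Res.*, **3** (1978), 177-188.

[6] M. Pedramfar, V. Aggarwal, From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization, *Proc. NeurIPS* (2024).

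[7] M. Pedramfar, V. Aggarwal, The origin matters: optimal approximation for monotone submodular maximization with feasible queries, arXiv:2612.41940.

[8] M. Sviridenko, J. Vondrák, J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, *Math. Oper. Res.*, **42** (2017), 1197-1218; arXiv:1311.4728.

[9] J. Vondrák, Symmetry and approximability of submodular maximization problems, *SIAM J. Comput.*, **42** (2013), 265-304.

[10] X. Zhe, F. Zhang, W. Wang, S. He, A polynomial time algorithm for minimizing a nondecreasing supermodular set function and its performance guarantee.
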